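# A Short Proof of Consistency for Multivariate Two-Sample Density-Based Empirical Likelihood Ratio Tests

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Vexler, Gurevich and Zou (2021) compare two multivariate distributions by maximizing a density-based empirical likelihood ratio over linear projections. Their main theorem is that this test is consistent. We give a short proof of the theorem in every fixed dimension, without its moment assumptions. Under the alternative, the proof applies the inequality of arithmetic and geometric means. Under the null hypothesis, it takes one union bound over the subsets of the pooled sample that lie between two parallel hyperplanes. As a complement, we determine how fast the number of groups may grow in the sequential version of the test.

**Keywords:** Consistency; Density-based empirical likelihood; Projection pursuit; Spacings; Two-sample test

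## 1. Introduction

Case-control studies often record several dependent, non-normal measurements on each subject. Comparing the two groups then calls for a test that can detect any difference between two joint distributions.

Gurevich and Vexler (2011) constructed a univariate density-based empirical likelihood (DBEL) ratio test, related to the entropy estimator of Vasicek (1976). Vexler, Gurevich and Zou (2021), hereafter VGZ, maximized this statistic over projections and stated its consistency as their Proposition 4.

VGZ's argument is the closest earlier work, and the only proof of this theorem that we know. Under the alternative, it quotes the univariate limit theorem of Gurevich and Vexler (2011), assuming integrable log-densities. Under the null hypothesis, it is written for bivariate data and expands the spacings using eight empirical-process remainders. It then invokes a separately proved recursive list of data-dependent directions, removes the observations that define each direction, and applies the Dvoretzky–Kiefer–Wolfowitz inequality conditionally.

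Related statistics occur in divergence estimation. Wang et al. (2005) used data-dependent partitions, and He and Song (2021) proved almost sure convergence of a univariate spacing estimator. Stein and de Frutos (2026) averaged rank-based divergences over projections.

Our aim is to prove VGZ's theorem directly, using two observations. First, the alternative requires only a lower bound on the statistic, and this follows because no point is covered by too many spacings. Second, under the null hypothesis each factor of the statistic is essentially the proportion of one sample in a slab, divided by its expectation. Once the pooled sample is fixed, the slabs are nonrandom and polynomially many. Thus neither the univariate limit theorem nor the list of directions is needed.

The tools are classical. Conditioning on a pooled sample and counting its subsets is the device of Vapnik and Chervonenkis (1971). The count is a crude form of Schläfli's recursion (see Cover, 1965). The bound on a sum of overlapping spacings already underlies the DBEL construction, and we apply it within each cell of a partition. Approximating a divergence by partitions goes back to Gelfand, Yaglom and Perez. Beyond textbook analysis and probability, we quote only Hoeffding's inequality.

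Section 2 defines the statistic. Sections 3 and 4 state the results for fixed sample sizes and for group sequential sampling, and Section 5 concludes. Complete proofs follow in the supplementary materials.

## 2. Method

Let $\mathbf X_1,\dots,\mathbf X_n$ and $\mathbf Y_1,\dots,\mathbf Y_m$ be independent iid samples from absolutely continuous distributions $F_X$ and $F_Y$ on $R^p$, and put $N=n+m$. The hypotheses are $H_0:F_X=F_Y$ and $H_1:F_X\ne F_Y$. Let $A$ be the set of vectors in $R^p$ whose first nonzero coordinate is 1. This is VGZ's set $A_1\cup\dots\cup A_p$.

### 2.1 The test statistic

For $\mathbf u\in A$, let $x_{(1)}\le\dots\le x_{(n)}$ be the ordered values of $\mathbf u^T\mathbf X_i$. Let $G_N$ be the empirical measure of all $N$ projected observations. For an integer $1\le r\le n/2$ and $i=1,\dots,n$, define the *window* $I_i$ and its mass $\Delta_i$ by

$$\alpha_i=\max(1,i-r),\quad \beta_i=\min(n,i+r),\quad I_i=\big(x_{(\alpha_i)},x_{(\beta_i)}\big],\quad \Delta_i=G_N(I_i).$$

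Fix $\delta\in(0,1/4)$, and put $a_n=n^{1/2+\delta}$ and $b_n=\min(n^{1-\delta},n/2)$. The statistic is

$$TS_{nm}=\max_{\mathbf u\in A}ELR_X(\mathbf u)\,ELR_Y(\mathbf u),\qquad ELR_X(\mathbf u)=\min_{a_n\le r\le b_n}\prod_{i=1}^n\frac{2r}{n\Delta_i},$$

where $ELR_Y$ is defined by exchanging the samples.

## 3. The test based on samples with nonrandom sizes

Let $n,m\to\infty$ with $n/m\to\eta\in(0,\infty)$, and put $\lambda=\eta/(1+\eta)$. For $\mathbf u\in A$, let $P$ and $Q$ be the laws of $\mathbf u^T\mathbf X_1$ and $\mathbf u^T\mathbf Y_1$, and let $G=\lambda P+(1-\lambda)Q$. Writing $D(P\|G)=\int\log(dP/dG)\,dP$, define

$$\gamma(\mathbf u)=\lambda D(P\|G)+(1-\lambda)D(Q\|G),\qquad \gamma^*=\sup_{\mathbf u\in A}\gamma(\mathbf u).$$

These quantities are finite, because $dP/dG\le1/\lambda$ and $dQ/dG\le 1/(1-\lambda)$.

**Proposition 1.** Under $H_1$, we have $\gamma^*>0$ and

$$\Pr\nolimits_{H_1}\{N^{-1}\log TS_{nm}>C\}\to1\quad\text{for every }0<C<\gamma^*.$$

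Under $H_0$,

$$\Pr\nolimits_{H_0}\{N^{-1}\log TS_{nm}>C\}\to0\quad\text{for every }C>0.$$

**Proof.** See Lemmas A.1–A.3 in the supplementary materials.

**Remark 1.** Proposition 4 of VGZ asserts both limits for a positive threshold $C$, assuming integrable log-densities in some direction $\mathbf u_0$. Their proof specifies the range $0<C<\gamma(\mathbf u_0)$. Proposition 1 covers this whole range and drops the integrability assumptions.

## 4. The group sequential test

Suppose that each of $K=K(m)\ge 1$ groups adds $m$ observations to each sample. The statistic after group $k$ is $R_{km}=TS_{km,km}$. Put

$$\pi_m(C)=\Pr\Big\{\max_{1\le k\le K}\log R_{km}>mC\Big\}.$$

Under $H_1$, Proposition 1 applied to the first group gives $\pi_m(C)\to1$ for $0<C<2\gamma^*$. Under $H_0$, it gives $\pi_m(C)\to0$ for every $C>0$ when $K$ is bounded.

Proposition 5 of VGZ allows any polynomial growth of $K$. The next result, which is not needed for Proposition 1, shows that this range must be reduced.

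**Proposition 2.** Assume $H_0$, fix $C>0$, and put $\kappa=(1-2\delta)/(1+2\delta)$. If $K/m^\kappa\to0$, then $\pi_m(C)\to0$. If $K/m^\kappa\to\infty$, for example if $K=m$, then $\pi_m(C)\to1$. With thresholds proportional to the current sample size, no restriction on $K$ is needed:

$$\Pr\{\log R_{km}>kmC\text{ for some }k\ge1\}\to0.$$

**Proof.** The supplementary materials show that $\log TS_{nn}$ has exact order $a_n$ under $H_0$, which gives all three assertions.

## 5. Concluding Remarks

Consistency of the multivariate DBEL test follows from the bounded overlap of its windows and the polynomial number of slabs. Absolute continuity is the only distributional assumption. VGZ also propose an explicit list of directions for computing the statistic, and state that its finite-sample null law is distribution-free. We neither use nor assert these two claims.

## Supplementary Materials

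### Proof of Proposition 1

We begin with the lower bound, using the convention $0\log0=0$.

**Lemma A.1.** For fixed $\mathbf u\in A$ and $\varepsilon>0$,

$$\Pr\{n^{-1}\log ELR_X(\mathbf u)>D(P\|G)-\varepsilon\}\to1.$$

**Proof.** If exactly $l$ of the values $x_{(j)}$ are smaller than $t$, then

$$t\in I_i\iff\alpha_i\le l<\beta_i.\tag{A.1}$$

This forces $l-r<i\le l+r$, so each point lies in at most $2r$ windows.

Fix a partition of the line into intervals $J_1,\dots,J_q$. Those with $G(J_j)=0$ almost surely contain no observations and are omitted. Put the index $i$ in class $j$ if both endpoints of $I_i$ lie in $J_j$. Put the remaining indices in class 0, and let $J_0$ be the whole line. Denote the size of class $j$ by $nw_j$.

By the overlap bound, the $\Delta_i$ of class $j$ sum to at most $2rG_N(J_j)$. The inequality of arithmetic and geometric means, applied in each nonempty class, gives

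$$\frac1n\log\prod_{i=1}^n\frac{2r}{n\Delta_i}\ \ge\ \sum_{j=0}^q w_j\log\frac{w_j}{G_N(J_j)}.\tag{A.2}$$

For $j\ge1$, class $j$ consists of the indices with $x_{(i)}\in J_j$, except possibly the first $r$ and the last $r$ of them. Since $b_n/n\to0$, the law of large numbers gives $w_j\to P(J_j)$, $G_N(J_j)\to G(J_j)$ and $w_0\to0$ in probability, uniformly in $r\le b_n$. Hence the right side of (A.2) converges in probability, uniformly in $r$, to

$$\sum_{j=1}^qP(J_j)\log\frac{P(J_j)}{G(J_j)}=\int\rho\log\rho\,dG,\qquad\text{where }\rho=\frac{P(J_j)}{G(J_j)}\text{ on }J_j.$$

It remains to choose the partition. Cut $[-k,k)$ into intervals of length $1/k$ and add the two remaining half-lines. As $k\to\infty$, Lebesgue's differentiation theorem gives $\rho\to dP/dG$ at $G$-almost every point. Since $0\le\rho\le1/\lambda$, the integral tends to $D(P\|G)$ by bounded convergence. A sufficiently large fixed $k$ proves the lemma. ∎

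Call a subset of the pooled sample a *slab* if it consists of the observations $\mathbf Z$ with $s<\mathbf u^T\mathbf Z\le t$, for some $\mathbf u,s,t$.

**Lemma A.2.** There are at most $(4N+1)^{p+2}$ slabs.

**Proof.** A slab is determined by the signs of the $2N$ linear forms $\mathbf u^T\mathbf Z-s$ and $\mathbf u^T\mathbf Z-t$ in $(\mathbf u,s,t)\in R^{p+2}$. It therefore suffices to show that $M$ linear forms on a $d$-dimensional space have at most $(2M+1)^d$ sign patterns in $\{-,0,+\}^M$.

This is clear if $M=0$ or $d=0$, and zero forms can be discarded. The sign patterns of the first $M-1$ forms divide the space into convex sets. The last form splits such a set into at most three parts, and splits it only if the set meets its kernel, which has dimension $d-1$. By induction on $M$, the number of patterns is at most

$$(2M-1)^d+2(2M-1)^{d-1}\le(2M+1)^d.\qquad∎$$

We now use the following inequality of Hoeffding (1963, Theorem 1 and Section 6). If $k$ objects are drawn at random without replacement from a population with a marked fraction $\theta$, then the number $c$ of marked objects drawn satisfies $\Pr\{|c-k\theta|\ge kt\}\le2e^{-2kt^2}$ for all $t>0$.

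**Lemma A.3.** Under $H_0$, for every $\varepsilon>0$,

$$\Pr\Big\{\max_{\mathbf u\in A}n^{-1}\log ELR_X(\mathbf u)>\varepsilon\Big\}\to0.$$

**Proof.** Take $r=\lceil a_n\rceil$, with $n$ so large that $2p\le r\le b_n$. Condition on the pooled sample as an unlabelled set. The slabs are then fixed, and the $\mathbf X$-sample is a uniformly random $n$-element subset. Thus the number $c(S)$ of $\mathbf X$'s in a slab $S$ has the hypergeometric law above, with $k=|S|$ and $\theta=n/N$. By Lemma A.2 and a union bound,

$$\Big|c(S)-\frac nN|S|\Big|\le\varepsilon\frac nN|S|\quad\text{for every slab with }|S|\ge r/2,\tag{A.3}$$

except on an event of probability at most

$$2(4N+1)^{p+2}\exp(-r\varepsilon^2n^2/N^2)\to0.\tag{A.4}$$

By absolute continuity, almost surely no hyperplane contains more than $p$ observations. So, for all $\mathbf u\in A$ at once, the number of projected $\mathbf X$'s not exceeding $x_{(j)}$ lies between $j$ and $j+p-1$. The number $c_i$ of projected $\mathbf X$'s in $I_i$ therefore differs from $\beta_i-\alpha_i\in[r,2r]$ by less than $p$. In particular,

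$$r/2\le c_i\le 2r+p\ \text{ for all }i,\qquad |c_i-2r|\le p\ \text{ for }r<i\le n-r.\tag{A.5}$$

The window $I_i$ defines a slab with $N\Delta_i\ge c_i\ge r/2$ points, so (A.3) gives $n\Delta_i\ge c_i/(1+\varepsilon)$. Hence, for every $\mathbf u\in A$,

$$ELR_X(\mathbf u)\le(1+\varepsilon)^n\prod_{i=1}^n\frac{2r}{c_i}\le(1+\varepsilon)^n\Big(\frac{2r}{2r-p}\Big)^n4^{2r}.$$

Since $r\to\infty$ and $r/n\to0$, the logarithm of the right side divided by $n$ tends to $\log(1+\varepsilon)<\varepsilon$. ∎

Lemmas A.1 and A.3 also hold with the samples exchanged. Under $H_0$, Lemma A.3 with $\varepsilon=C$, applied to both samples, gives the asserted limit.

Under $H_1$, the characteristic functions of $F_X$ and $F_Y$ differ at some nonzero vector, which is a multiple of some $\mathbf u\in A$ (the Cramér–Wold argument). For this $\mathbf u$ we have $P\ne Q$, so $\gamma(\mathbf u)>0$ by the strict Jensen inequality. Thus $\gamma^*>0$. Given $C<\gamma^*$, choose $\mathbf u$ with $\gamma(\mathbf u)>C$. Then

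$$\frac{\log TS_{nm}}N\ge\frac nN\cdot\frac{\log ELR_X(\mathbf u)}n+\frac mN\cdot\frac{\log ELR_Y(\mathbf u)}m.$$

By Lemma A.1 with $\varepsilon<\gamma(\mathbf u)-C$, the right side exceeds $C$ with probability tending to one. This proves Proposition 1. ∎

### Proof of Proposition 2

Consider two samples of equal size $n$, so that $N=2n$. We show that there is a constant $B$ such that, almost surely under $H_0$,

$$a_n/4\le\log TS_{nn}\le Ba_n\quad\text{for all large }n.\tag{A.6}$$

Put $z_i=n\Delta_i/(2r)$, and let $\nu(t)\le2r$ be the number of windows containing $t$. Summing over the $N$ projected observations $t$, with multiplicity, we obtain

$$\sum_{i=1}^n(1-z_i)=\frac1{4r}\sum_t\{2r-\nu(t)\}.\tag{A.7}$$

*Lower bound.* By (A.1), $\nu(x_{(j)})\le r+j-1$. The points $x_{(1)},\dots,x_{(r)}$ therefore contribute at least $r/8$ to (A.7). Since $-\log z\ge1-z$ and every admissible $r$ is at least $a_n$, we get $\log ELR_X(\mathbf u)\ge a_n/8$. The same holds for $ELR_Y$.

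*Upper bound.* Take $r=\lceil a_n\rceil$ and $\varepsilon=n^{-1/4}$. The bound in (A.4) is at most $2(8n+1)^{p+2}\exp(-n^\delta/4)$, which is summable. By the Borel–Cantelli lemma, (A.3) almost surely holds for all large $n$. The estimates below are then uniform in $\mathbf u$, with nonrandom constants.

By (A.3) and (A.5), all $z_i$ lie in $[1/5,2]$, and $z_i=1+O(\varepsilon)$ for $r<i\le n-r$. Hence

$$\sum_i(1-z_i)^2/z_i=O(r+n\varepsilon^2)=O(r).$$

By (A.1), $\nu(t)=2r$ unless $t\le x_{(r)}$ or $t>x_{(n-r+1)}$. These exceptions form two slabs, each containing at most $r+p$ of the $\mathbf X$'s. By (A.3), each has $O(r)$ points in all, so (A.7) is $O(r)$. Summing the inequality

$$-\log z\le z^{-1}-1=(1-z)+(1-z)^2/z$$

over $z=z_1,\dots,z_n$ gives $\log ELR_X(\mathbf u)=O(r)$. The same holds for $ELR_Y$, and (A.6) follows.

Consequently, with probability tending to one as $m\to\infty$, the inequalities in (A.6) hold for all $n\ge m$. On this event,

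$$a_{Km}/4\le\max_{k\le K}\log R_{km}\le Ba_{Km}.$$

Since $a_{Km}/m=(K/m^\kappa)^{1/2+\delta}$, the first two assertions follow. The third holds because $Ba_{km}<kmC$ for all $k\ge1$ once $m$ is large. ∎

**Remark A.1.** VGZ also give a formula for $N\Delta_i$ in which $c_i$ is replaced by $\beta_i-\alpha_i$. The two versions differ only in directions with ties. By the argument for (A.5), the replacement changes $N\Delta_i\ge r/2$ by less than $p$, for every admissible $r$. It therefore changes $\log TS_{nm}$ by $O(N^{1/2-\delta})$, and both propositions hold for either version.

## References

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14, 326–334.

Gurevich, G. and Vexler, A. (2011). A two-sample empirical likelihood ratio test based on samples entropy. *Statistics and Computing*, 21, 657–670.

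He, L. and Song, E. (2021). Nonparametric Kullback-Liebler divergence estimation using m-spacing. *Proceedings of the 2021 Winter Simulation Conference*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Stein, V. and de Frutos, J. M. (2026). Approximating $f$-divergences with rank statistics. arXiv:2601.22784.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 264–280.

Vasicek, O. (1976). A test for normality based on sample entropy. *Journal of the Royal Statistical Society, Series B*, 38, 54–59.

Vexler, A., Gurevich, G. and Zou, L. (2021). Exact multivariate two-sample density-based empirical likelihood ratio tests applicable to retrospective and group sequential studies. arXiv:2101.04805.

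Wang, Q., Kulkarni, S. R. and Verdú, S. (2005). Divergence estimation of continuous distributions based on data-dependent partitions. *IEEE Transactions on Information Theory*, 51, 3064–3074.
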